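# Near-Optimal Training Methods for Stochastic Compositional Optimization Problems without Bounded Variance or Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Huang showed that $K$ devices can find an $\varepsilon$-stationary point of a decentralized stochastic compositional problem with $O(\varepsilon^{-6}/K)$ samples each, provided that all gradients and variances are bounded. We determine the sample complexity when these two conditions are given up. Inner values, inner Jacobians and outer gradients may each have their own finite moment, of any order in $(1,2]$, and the two functions need not be Lipschitz. We give two decentralized methods and a lower bound for all randomized methods with a common batch schedule. The bounds match up to a power of $\log K$, and up to constants on one machine or under finite variance. In particular, the single-machine rate $\varepsilon^{-4}$ survives heavy-tailed inner values exactly down to moment order $4/3$. With finite variance and no gradient bounds, the optimal complexity is $\Theta(\varepsilon^{-10}/K+\varepsilon^{-5})$.

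## 1 Introduction

Policy evaluation and model-agnostic meta-learning both minimize a nonlinear function of an expectation. With data held by $K$ devices, the problem is

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K f^{(k)}\big(g^{(k)}(x)\big),\tag{1}$$

where $g^{(k)}(x)=\mathbb E[g^{(k)}(x;\xi)]\in\mathbb R^{d'}$ and $f^{(k)}(y)=\mathbb E[f^{(k)}(y;\zeta)]$ are smooth and possibly nonconvex. We seek $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$.

Gao and Huang [10] gave the first decentralized methods for Eq. (1). Their accuracy parameter is our $\varepsilon^2$, so their guarantee reads $O(\varepsilon^{-6}/K)$ samples per device and $O(\varepsilon^{-4}/K)$ communication rounds. Later work reached $O(\varepsilon^{-4})$ samples per device [9, 24].

These results require bounded gradients and bounded variances. The first condition already fails for a quadratic outer function, and the second excludes heavy-tailed noise. Heavy tails are well understood for non-compositional problems [21, 22]. Eq. (1), however, has three sources of noise, and they affect the complexity differently.

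Suppose that inner values, inner Jacobians and outer gradients have central moments of orders $p_0,p_1,p_2\in(1,2]$, respectively. Put $q_i=p_i/(p_i-1)$, and let $[s]_a^b$ be the projection of $s$ onto $[a,b]$. Our contributions are as follows.

- For Lipschitz $f^{(k)}$ and $g^{(k)}$, our methods use
$$O\Big(\frac{\varepsilon^{-2-\max\{q_1,q_2\}}}{K}+\varepsilon^{-q_0-[2-q_0/q_1]_0^{3/2}}\Big)$$
samples per device, and $O(D\varepsilon^{-2})$ rounds on a graph of diameter $D$.

- With no gradient bound away from the starting point, the same methods use
$$O\Big(\frac{\varepsilon^{-4-\max\{3q_1,2q_2\}}}{K}+\varepsilon^{-2q_0-[3-2q_0/q_1]_0^{2}}\Big)$$
samples per device.

- Every exponent in these two sample bounds is optimal for methods with a common batch schedule, even if communication is free. To our knowledge, the characterization is new even for $K=1$.

## 2 Related Works

### 2.1 Stochastic Compositional Optimization Problem

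Wang, Fang and Liu [20] estimated the inner value by a moving average, and also proposed sampling it at an extrapolated point. The rate $O(\varepsilon^{-4})$ was obtained in [5, 11], and in [2] with a Jacobian correction of the moving average. Chayti and Fakhouri [4] track values and Jacobians under separate moment conditions in a single-machine Frank–Wolfe method.

Our two inner estimators come from [2] and [20]. In the first, we evaluate the Jacobian at a random point of the last step, as [23] does for Hessians. Extrapolation was combined with normalized steps in [6]. We show that the better of the two estimators is optimal for every triple of moment orders.

### 2.2 Decentralized Training Methods

For Eq. (1), Zhao and Liu [24] obtain $O(\varepsilon^{-4})$ samples on directed graphs. Gao [9] obtains this order for several levels, and $O(\varepsilon^{-3})$ with an additional smoothness condition on the samples. Neither work states a linear speedup. The linear speedups in [8, 15] concern one inner function averaged over all devices, whose samples can be pooled.

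For non-compositional problems with finite variance, the optimal orders are $\varepsilon^{-4}/K$ samples and $D\varepsilon^{-2}$ rounds [17, 18]. We adopt exact network averaging from these works. With a $p$-th moment, the optimal single-machine rate is $\varepsilon^{-2-p/(p-1)}$ [22], and normalized steps attain it [14, 16]. Wang, Liu and Luo [21] obtain the corresponding linear speedup over networks.

Our lower bound uses the chain function and random rotations of [3], and the randomized last link of [1]. Making a method travel far before it meets a hard instance is an idea used for distance-dependent variance in [7]. The main new construction is Instance 3 in the Appendix, where progress requires many rare samples on one and the same device.

## 3 Decentralized Stochastic Compositional Optimization Methods

### 3.1 Problem Definition

Device $k$ can sample only $f^{(k)}$ and $g^{(k)}$, and no similarity between devices is assumed. The network is as in [10].

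**Assumption 1.** *The matrix $W\in\mathbb R^{K\times K}$ is nonnegative, symmetric and doubly stochastic, and its second largest eigenvalue modulus is less than one. Devices $i$ and $j$ can exchange messages in one round if $w_{ij}>0$.*

The graph is therefore connected. Let $D$ be its diameter. Summing up a breadth-first spanning tree and broadcasting back gives every device an exact average within $2D$ rounds. All devices can thus hold the same iterate $x_t$.

### 3.2 Integration-based Method

Algorithm 1 runs five replicas of a gradient estimator and moves a distance $\eta$ against their median. In each replica, each device maintains an estimate $u_t$ of $g(x_t)$. We suppress device and replica indices here. With $d_t=x_t-x_{t-1}$, the first update rule is

$$u_t=(1-\gamma)\Big(u_{t-1}+\frac1B\sum_{b=1}^B\nabla g(x_{t-1}+\theta_bd_t;\xi_b')\,d_t\Big)+\frac\gamma B\sum_{b=1}^Bg(x_t;\xi_b),\tag{2}$$

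where each $\theta_b$ is uniform on $[0,1]$. The Jacobian term is an unbiased estimate of $g(x_t)-g(x_{t-1})$, so old value samples stay useful as the iterate moves.

---

**Algorithm 1** Normalized Decentralized Stochastic Compositional Gradient Descent

**Input:** $x_0$, $\eta>0$, $\gamma\in(0,1]$, batch size $B$, an even $T$. All draws are fresh and independent.

For $t=0,\dots,T-1$:

1. For $r=1,\dots,5$, device $k$ computes $u_t^{(k,r)}$. At $t=0$ this is the mean of $\lceil B/\gamma\rceil$ samples of $g^{(k)}(x_0;\xi)$. For $t>0$ it is given by Eq. (2) or Eq. (3), with the same rule throughout.
2. Device $k$ computes $z_t^{(k,r)}=\frac1B\sum_{b=1}^B\nabla g^{(k)}(x_t;\xi_b)^\top\nabla f^{(k)}(u_t^{(k,r)};\zeta_b)$.
3. The network computes the five averages $m_t^r=\frac1K\sum_kz_t^{(k,r)}$.
4. Among the balls that are centered at one of these averages and contain at least three of them, take a smallest one. Let $m_t$ be its center.
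5. Set $x_{t+1}=x_t-\eta\,m_t/\|m_t\|$, with $0/0=0$.

**Output:** $\hat x$, drawn uniformly from the $T/2$ iterates with the smallest $\|m_t\|$. Ties are broken by index.

---

Step 4 is the metric median of Nemirovski and Yudin; see [12]. It gives a mean-square guarantee although the samples may have infinite variance.

### 3.3 Extrapolation-based Method

When the Jacobians have much heavier tails than the values, it is better to leave them out of the inner estimate. The second update rule is

$$u_t=(1-\gamma)u_{t-1}+\frac\gamma B\sum_{b=1}^Bg\big(x_{t-1}+d_t/\gamma;\,\xi_b\big).\tag{3}$$

For affine $g$, the extrapolation exactly cancels the lag of the moving average.

## 4 Convergence Analysis

### 4.1 Assumptions

Matrices carry the operator norm, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. We assume $\Delta=F(x_0)-\inf F<\infty$.

**Assumption 2.** *(Smoothness) Every $\nabla f^{(k)}$ is $L_f$-Lipschitz and every $\nabla g^{(k)}$ is $L_g$-Lipschitz, where $L_f,L_g>0$.*

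**Assumption 3.** *(Finite moments) The sample functions are continuously differentiable. There are $\sigma_0,\sigma_1,\sigma_2>0$ such that, for all $k,x,y$, the following differences have mean zero and satisfy*

$$\|g^{(k)}(x;\xi)-g^{(k)}(x)\|_{p_0}\le\sigma_0,\qquad\|\nabla g^{(k)}(x;\xi)-\nabla g^{(k)}(x)\|_{p_1}\le\sigma_1,$$
$$\|\nabla f^{(k)}(y;\zeta)-\nabla f^{(k)}(y)\|_{p_2}\le\sigma_2.$$

The variance assumption of [10] is the case $p_0=p_1=p_2=2$. We do not impose their bounded gradient assumption. Instead, let $C_g(R)$ and $C_f(R)$ be the maxima of $\|\nabla g^{(k)}(x)\|$ and $\|\nabla f^{(k)}(g^{(k)}(x))\|$ over all $k$ and $\|x-x_0\|\le R$. Assumption 2 gives

$$C_g(R)\le C_g(0)+L_gR,\qquad C_f(R)\le C_f(0)+L_fR\,C_g(R).\tag{4}$$

We state complexities for two normalized classes. The class $\mathcal U$ consists of the problems satisfying Assumptions 2 and 3 with $\Delta,L_f,L_g,\sigma_0,\sigma_1,\sigma_2,C_f(0),C_g(0)\le1$. The class $\mathcal L\subset\mathcal U$ also requires all $f^{(k)}$ and $g^{(k)}$ to be 1-Lipschitz.

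### 4.2 Convergence Rate

**Theorem 1.** *Let Assumptions 1–3 hold. Put $C_f=C_f(\eta T)$, $C_g=C_g(\eta T)$, $L_F=C_g^2L_f+C_fL_g$, $n=B/\gamma$ and $\ell=\eta/\gamma$. Then Algorithm 1 satisfies*

$$\big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}\le\frac{2\Delta}{\eta T}+L_F\eta+23\,\Gamma,\qquad\Gamma=\Gamma_0+(C_g+\sigma_1)L_f(s_0+s_1),\tag{5}$$

*where*

$$\Gamma_0=\frac{2(C_f+\sigma_2)\sigma_1}{(KB)^{1/q_1}}+\frac{2(C_g+\sigma_1)\sigma_2}{(KB)^{1/q_2}},\qquad s_0=\frac{4\sigma_0}{n^{1/q_0}},$$

$$s_1=\begin{cases}4(\sigma_1+L_g\eta)\,\ell\,n^{-1/q_1}&\text{for Eq. (2)},\\ L_g\ell^2/2&\text{for Eq. (3)}.\end{cases}$$

**Corollary 1.** *Let $0<\varepsilon\le1$. Use Eq. (2) if $q_1\le2q_0$, and Eq. (3) otherwise. With suitable parameters, Algorithm 1 attains $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ with $O(N_1/K+N_2)$ samples per device, where:*

| Class | $N_1$ | $N_2$ | Rounds |
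|---|---|---|---|
| $\mathcal L$ | $\varepsilon^{-2-\max\{q_1,q_2\}}$ | $\varepsilon^{-q_0-[2-q_0/q_1]_0^{3/2}}$ | $O(D\varepsilon^{-2})$ |
| $\mathcal U$ | $\varepsilon^{-4-\max\{3q_1,2q_2\}}$ | $\varepsilon^{-2q_0-[3-2q_0/q_1]_0^{2}}$ | $O(D\varepsilon^{-4})$ |

**Remark 1.** Under the full assumptions of [10], the first row gives $O(\varepsilon^{-4}/K+\varepsilon^{-3})$ samples, compared with $O(\varepsilon^{-6}/K)$ in [10] and $O(\varepsilon^{-4})$ in [9, 24]. Heavier tails do not increase the number of rounds.

For the lower bound, an *$N$-step method* is any randomized procedure of the following kind, defined in all dimensions. In each step, every device chooses at most two inner and two outer query points and draws fresh $\xi$ and $\zeta$. It observes the values and first derivatives of its two sample functions at those points. All observations are shared between steps, and the output is arbitrary.

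This model covers methods whose devices follow one predetermined batch schedule, including Algorithm 1 and those of [10, 24]. Up to a constant, $N$ is the sample count $T\times B$ of [10].

**Theorem 2.** *Let $\bar q=\max\{q_0,q_1\}$. There is $c>0$, depending only on $p_0,p_1,p_2$, such that the following holds for either class. Let $\varepsilon\le c$ and $K\le\exp(\varepsilon^{-1/\bar q})$. If an $N$-step method attains $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$ on every problem of the class, then*

$$N\ge c\Big(\frac{N_1}{K}+\frac{N_2}{(\log 2K)^{\bar q/2-1}}\Big).\tag{6}$$

**Remark 2.** The bounds agree up to constants if $K$ is bounded or $p_0=p_1=2$. In general, linear speedup holds for $K\le N_1/N_2$ and then stops, up to the logarithm in Eq. (6). On $\mathcal L$ with three equal moment orders, this threshold is $1/\varepsilon$, whatever the common order.

**Remark 3.** On $\mathcal L$ with $p_1=p_2=2$, we have $N_1=\varepsilon^{-4}$ and $N_2=\varepsilon^{-\max\{2+q_0/2,\;q_0\}}$. One machine therefore attains $O(\varepsilon^{-4})$ if and only if $p_0\ge4/3$. At $p_0=4/3$, assigning the worst moment order to all three oracles would give only $\varepsilon^{-6}$.

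**Remark 4.** If only the bounded gradient assumption of [10] is removed, the optimal complexity is $\Theta(\varepsilon^{-10}/K+\varepsilon^{-5})$. Polynomial complexity and linear speedup both survive, but the exponent must increase.

### 4.3 Proof Sketch

**Proof sketch of Theorem 1.** The inner estimate remembers about $n$ samples, collected along a path of length $\ell$. Its error has a value-noise part of size $s_0$ and a movement part of size $s_1$, and we control each in its own moment. The five replicas are dependent because they share the iterates. Normalized steps give them a common conditional recursion, which bounds the expected product of any three errors. This is enough for the median to have a finite third moment.

**Proof sketch of Theorem 2.** Two noisy chains give $N_1/K$. For $N_2$, we use a chain with long links, each starting on a narrow plateau. The outer gradient shows the way off a plateau only when its argument contains most of a device-specific key, which is part of the inner value. Each rare inner sample discloses one of about $\log K$ pieces of that key, and pieces from different devices cannot be combined. For $\mathcal U$, an extra coordinate leads to distance $1/\varepsilon$, where the gradients can be as large as Eq. (4) permits.

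## 5 Conclusion

We determined the sample exponents of decentralized stochastic compositional optimization for all moment orders in $(1,2]$, with and without gradient bounds. The results are theoretical, and the parameter choices use the moment orders. We leave open the logarithmic gap in Eq. (6) and the optimal number of rounds on $\mathcal U$. The term $N_2$ in the lower bound relies on a common batch schedule. It is not claimed for device-specific random batch sizes, such as those of multilevel Monte Carlo [13].

# A Appendix

## A.1 Convergence Analysis of Algorithm 1

Let $\mathcal F_t$ be generated by all draws in iterations $0,\dots,t$. The iterate $x_t$ is $\mathcal F_{t-1}$-measurable and $\|d_t\|\le\eta$. All iterates lie in the ball of radius $\eta T$ around $x_0$, on which $\nabla F$ is $L_F$-Lipschitz.

We start with the vector form of the inequality in [19].

**Lemma 1.** *Let $p\in(1,2]$. For a fixed vector $a$ and a centered random vector $Z$,*
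$$\mathbb E\|a+Z\|^p\le\|a\|^p+2\,\mathbb E\|Z\|^p.$$
*Consequently, the mean $\bar Z$ of $m$ independent centered vectors with $\|Z_i\|_p\le\sigma$ satisfies $\mathbb E\|\bar Z\|^p\le2\sigma^pm^{1-p}$.*

*Proof.* Concavity and the parallelogram law give
$$\tfrac12\big(\|a+Z\|^p+\|a-Z\|^p\big)\le\big(\|a\|^2+\|Z\|^2\big)^{p/2}\le\|a\|^p+\|Z\|^p.$$
Take expectations and use Jensen's inequality $\mathbb E\|a-Z\|^p\ge\|a\|^p$. The second claim follows by induction on the partial sums. $\square$

**Lemma 2.** *For each device and replica, $u_t-g(x_t)=\alpha_{0,t}+\alpha_{1,t}$, where for $i=0,1$ and $t\ge1$,*
$$\mathbb E\|\alpha_{i,0}\|^{p_i}\le s_i^{p_i},\qquad\mathbb E\big[\|\alpha_{i,t}\|^{p_i}\mid\mathcal F_{t-1}\big]\le(1-\gamma)\|\alpha_{i,t-1}\|^{p_i}+\gamma s_i^{p_i}.$$
*Given $\mathcal F_{t-1}$, both vectors depend only on the Step 1 draws of that device and replica.*

*Proof.* Let $\bar Z_t$ be the averaged noise of the value samples in iteration $t$. Define $\alpha_{0,0}=\bar Z_0$ and $\alpha_{0,t}=(1-\gamma)\alpha_{0,t-1}+\gamma\bar Z_t$. Lemma 1 gives the initial bound. It also gives the recursion, with additive term
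$$4\gamma^{p_0}\sigma_0^{p_0}B^{1-p_0}=4\gamma\sigma_0^{p_0}n^{1-p_0}\le\gamma s_0^{p_0}.$$
Let $\alpha_{1,t}$ be the remaining error, so that $\alpha_{1,0}=0$.

Under Eq. (2), $\alpha_{1,t}=(1-\gamma)(\alpha_{1,t-1}+\bar Z_t')$. Here $\bar Z_t'$ averages $B$ conditionally independent copies of
$$\nabla g(x_{t-1}+\theta d_t;\xi)\,d_t-\int_0^1\nabla g(x_{t-1}+sd_t)\,d_t\,ds.$$
Each copy is conditionally centered, with $L^{p_1}$ norm at most $\eta(\sigma_1+L_g\eta)$. Lemma 1 and the identity $\eta^{p_1}B^{1-p_1}=\gamma\ell^{p_1}n^{1-p_1}$ give the recursion.

Under Eq. (3), put $\tilde x_t=x_{t-1}+d_t/\gamma$. Then $\alpha_{1,t}=(1-\gamma)\alpha_{1,t-1}+b_t$, where
$$b_t=(1-\gamma)g(x_{t-1})+\gamma g(\tilde x_t)-g(x_t).$$
Since $x_t=(1-\gamma)x_{t-1}+\gamma\tilde x_t$, the linear terms of the Taylor expansions at $x_t$ cancel. Hence $\|b_t\|\le\frac12L_g\gamma(1-\gamma)\ell^2\le\gamma s_1$, and convexity of $\|\cdot\|^{p_1}$ gives the recursion. $\square$

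**Lemma 3.** *Let $e_t^r=\|m_t^r-\nabla F(x_t)\|$. For every $\mathcal S\subseteq\{1,\dots,5\}$, we have $\mathbb E\prod_{r\in\mathcal S}e_t^r\le\Gamma^{|\mathcal S|}$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and on Step 1 of iteration $t$. For one device and replica, write $J=\nabla g(x_t)$, $J_\xi=\nabla g(x_t;\xi)$ and $\nu=\nabla f(u_t;\zeta)-\nabla f(u_t)$. A summand in Step 2 differs from $J^\top\nabla f(g(x_t))$ by
$$(J_\xi-J)^\top\nabla f(g(x_t))+J^\top\nu+(J_\xi-J)^\top\nu+J_\xi^\top\big(\nabla f(u_t)-\nabla f(g(x_t))\big).$$

The first three terms are centered. Their norms in $L^{p_1}$, $L^{p_2}$ and $L^{\min\{p_1,p_2\}}$ are at most $C_f\sigma_1$, $C_g\sigma_2$ and $\sigma_1\sigma_2$, respectively. By Lemma 1, their averages over the $KB$ independent draws have total expected norm at most $\Gamma_0$. The fourth term has expected norm at most $(C_g+\sigma_1)L_f\|u_t-g(x_t)\|$.

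Young's inequality gives $a\le a^{p_i}/(p_is_i^{p_i-1})+s_i/q_i$ for $a\ge0$. Thus the $e_t^r$ are conditionally independent, with conditional means at most
$$Y_t^r=\Gamma_0+\frac{(C_g+\sigma_1)L_f}{K}\sum_{k=1}^K\sum_{i=0}^1\Big(\frac{\|\alpha_{i,t}^{(k,r)}\|^{p_i}}{p_is_i^{p_i-1}}+\frac{s_i}{q_i}\Big).$$

It remains to prove $\mathbb E\prod_{r\in\mathcal S}Y_t^r\le\Gamma^{|\mathcal S|}$ for all $\mathcal S$, which we do by induction on $t$. At $t=0$, the $Y_0^r$ are independent with means at most $\Gamma$. For $t\ge1$, Lemma 2 shows that the $Y_t^r$ are independent given $\mathcal F_{t-1}$, with conditional means at most $(1-\gamma)Y_{t-1}^r+\gamma\Gamma$. Therefore
$$\mathbb E\prod_{r\in\mathcal S}Y_t^r\le\sum_{\mathcal S'\subseteq\mathcal S}(1-\gamma)^{|\mathcal S'|}(\gamma\Gamma)^{|\mathcal S|-|\mathcal S'|}\,\mathbb E\prod_{r\in\mathcal S'}Y_{t-1}^r\le\Gamma^{|\mathcal S|}.\qquad\square$$

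**Lemma 4.** *The error $e_t=\|m_t-\nabla F(x_t)\|$ satisfies $\|e_t\|_2\le6.5\,\Gamma$.*

*Proof.* Let $e$ be the third smallest of $e_t^1,\dots,e_t^5$. Three replicas lie within $e$ of $\nabla F(x_t)$, so the ball in Step 4 has radius at most $2e$. That ball contains one of these three replicas, so $e_t\le3e$.

Moreover, $e^3$ is at most the product of the three largest errors. Summing Lemma 3 over the ten triples gives $\mathbb Ee^3\le10\Gamma^3$. Finally, $3\cdot10^{1/3}<6.5$. $\square$

**Proof of Theorem 1.** Smoothness gives
$$F(x_{t+1})\le F(x_t)-\eta\|m_t\|+\eta e_t+L_F\eta^2/2.$$
Summing over $t$, we obtain on every sample path
$$\frac1T\sum_t\|m_t\|\le\frac{\Delta}{\eta T}+\frac{L_F\eta}{2}+\frac1T\sum_te_t.$$
Let $\hat t$ be the output index. By the output rule, $\|m_{\hat t}\|$ is at most twice the left side, and $\mathbb Ee_{\hat t}^2\le\frac2T\sum_t\mathbb Ee_t^2$. Since $\|\nabla F(\hat x)\|\le\|m_{\hat t}\|+e_{\hat t}$, Minkowski's inequality and Lemma 4 give Eq. (5), using $6.5(2+\sqrt2)<23$. $\square$

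**Proof of Corollary 1.** Let $A=1$ for $\mathcal L$ and $A=1/\varepsilon$ for $\mathcal U$. Set

$$\delta=\frac\varepsilon A,\qquad\eta=\frac{\varepsilon}{A^2},\qquad\ell=\min\Big\{\frac1\varepsilon,\ \max\big\{\delta^{1/2},\delta^{1-q_0/q_1}\big\}\Big\}.\tag{7}$$

Then $\eta\le\delta\le\delta^{1/2}\le\ell$. For both classes,

$$N_1=\delta^{-2}\max\{\eta^{-q_1},\delta^{-q_2}\},\qquad N_2=\frac{\delta^{-q_0}}{\varepsilon\ell}.\tag{8}$$

Choose
$$T=2\lceil\delta^{-2}\rceil,\qquad\gamma=\eta/\ell,\qquad B=\big\lceil\gamma\delta^{-q_0}+(\eta^{-q_1}+\delta^{-q_2})/K\big\rceil.$$

We have $2/\varepsilon\le\eta T\le4/\varepsilon$. Hence $C_g=O(A)$ and $C_f,L_F=O(A^2)$, by definition on $\mathcal L$ and by Eq. (4) on $\mathcal U$. It follows that $\Gamma_0=O(A^2\eta+A\delta)=O(\varepsilon)$.

Since $n\ge\delta^{-q_0}$, we have $s_0\le4\delta$. If $q_1\le2q_0$, then $\ell\le\delta^{1-q_0/q_1}$ and $s_1\le8\delta$. Otherwise $\ell=\delta^{1/2}$ and $s_1\le\delta$. The right side of Eq. (5) is thus $O(\varepsilon)$.

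Because $1/\gamma\le T$, each device draws $O(TB)$ samples, including the initial batch. This is $O(N_1/K+N_2)$, since $T=O(N_2)$. There are at most $2DT$ rounds. Replacing $\varepsilon$ by a constant fraction of it completes the proof. $\square$

## A.2 Analysis of the Lower Bound

Below, $c$ and $C$ are positive constants that depend only on $p_0,p_1,p_2$ and may change between occurrences. We take $A,\delta,\eta,\ell$ from Eq. (7), and note that $A\eta=\delta$ and $\delta^2=\varepsilon\eta\le\varepsilon\ell$. The starting point is the origin. The letter $p$ stands for any of the three moment orders, with $q=p/(p-1)$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\le C\Psi$. Put $S(a)=\Psi(a)-\Psi(-a)$. For $z\in\mathbb R^P$, with the convention $z_0=1$, define
$$\Omega_i(z)=\prod_{l=i}^P\big(1-\Psi(|z_l|)\big),\qquad\chi_i^\pm(z)=\Psi(\pm z_{i-1})\,\Omega_i(z)\quad(1\le i\le P).$$

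**Lemma 5.** *We have $\sum_{i,\pm}\chi_i^\pm\le1$ and $\sum_l\big(\sum_{i,\pm}|\partial_l\chi_i^\pm|\big)^2\le C$.*

*Proof.* The first sum telescopes, because $\chi_i^++\chi_i^-=\Omega_i-\Omega_{i-1}$.

The derivative in $z_l$ vanishes for $i>l+1$. The terms with $i=l+1$ contribute at most $\Psi'(|z_l|)\Omega_{l+1}$. The terms with $i\le l$ contribute at most the same amount, by the first claim for a chain of length $l-1$ together with its final telescoping term. Lastly,
$$\sum_l\Psi'(|z_l|)^2\Omega_{l+1}^2\le C\sum_l\Psi(|z_l|)\Omega_{l+1}=C\sum_l(\Omega_{l+1}-\Omega_l)\le C.\qquad\square$$

Let $\omega$ have a fixed smooth density $\varrho$ that is supported on $[-3,3]$ and positive on $[-2,2]$. For a parameter $\pi\in(0,1]$, put $\Phi_\omega(b)=\Psi((b-\omega)/\pi)$ and $\Phi=\mathbb E\Phi_\omega$. Then
$$\Phi'(b)=\int\Psi'(s)\varrho(b-\pi s)\,ds.$$
Uniformly in $\pi$, the derivatives $\Phi'$ and $\Phi''$ are bounded and supported in $[-4,4]$, and $\Phi'\ge c$ on $[-1,1]$. Also, $\|\Phi_\omega'(b)\|_p\le C\pi^{-1/q}$.

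Following [3], define
$$\Lambda(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$
This function is nonincreasing in both arguments and vanishes for $|a|\le\frac12$. It satisfies $\partial_b\Lambda\le-c$ when $|a|\ge1$ and $|b|\le1$. The function, its derivatives up to order two, $a\,\partial_a\Lambda$ and $b\,\partial_b\Lambda$ are all bounded by $C$.

With $\Xi_\omega=\Phi_\omega-\Phi$, set
$$H(z)=\sum_{i=1}^P\Lambda(z_{i-1},z_i),\qquad H(z;\omega)=H(z)+\sum_{i=1}^P\big(\chi_i^-\,\Xi_\omega(-z_i)-\chi_i^+\,\Xi_\omega(z_i)\big).$$

**Lemma 6.** *The following statements hold.*

1. *$|H|+|\langle\nabla H(z),z\rangle|\le CP$, $\|\nabla H\|\le C\sqrt P$ and $\|\nabla^2H\|\le C$. If $|z_P|<1$, then $\|\nabla H(z)\|\ge c$.*
2. *The samples and their gradients are unbiased, $|H(z;\omega)-H(z)|\le1$, and $\|\nabla H(z;\omega)-\nabla H(z)\|_p\le C\pi^{-1/q}$.*
3. *On the set where $|z_l|<\pi/2$ for all $l\ge i$, the function $H(\cdot\,;\omega)$ depends only on $z_1,\dots,z_i$. If $|\omega|>2\pi$, it does not depend on $z_i$ either.*

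*Proof.* The upper bounds in (1) follow from those for $\Lambda$, because each coordinate occurs in at most two terms. At the first index $i$ with $|z_i|<1$, monotonicity gives $\partial_iH\le-c$.

Part (2) follows from $\mathbb E\Xi_\omega=0$, $|\Xi_\omega|\le1$, Lemma 5 and Minkowski's inequality.

On the set in (3), we have $\Omega_i=1$. The terms after the $i$-th vanish, and those before it depend only on $z_1,\dots,z_{i-1}$. The two $i$-th terms add up to
$$\Psi(-z_{i-1})\Phi_\omega(-z_i)-\Psi(z_{i-1})\Phi_\omega(z_i).$$
If $|\omega|>2\pi$, then $\Phi_\omega$ is constant on $(-\pi,\pi)$. $\square$

We now define three instances with variable $w=(\tau,x)\in\mathbb R\times\mathbb R^d$. Their *hidden vectors* $U_i$ and $V_{ij}^{(k)}$ form one orthonormal family in $\mathbb R^d$, and $U=(U_1,\dots,U_P)$. Define $\rho$ by $\rho(0)=0$ and $\rho'(\tau)=(C_1/A)\,[2\tau/A-3]_{-1}^{1}$, where $C_1$ is a sufficiently large constant.

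**Instance 1 (Jacobian noise).** Let $P=\lfloor\delta^{-2}\rfloor$ and $\pi=\eta^{q_1}$. All devices have
$$g(\tau,x;\omega)=\big(\tau,\ A^2\Psi(\tau/A),\ \eta^2H(U^\top x/\eta;\omega)\big),\qquad f(\tau,a,b)=\rho(\tau)+ab.$$

**Instance 2 (outer noise).** Let $P=\lfloor\delta^{-2}\rfloor$ and $\pi=\delta^{q_2}$. All devices have
$$g(\tau,x)=(\tau,\tau x),\qquad f(\tau,y;\omega)=\rho(\tau)+\Psi(\tau/A)\,\delta^2H(U^\top y/\delta;\omega).$$

**Instance 3 (value noise).** Let $P=\lfloor1/(\varepsilon\ell)\rfloor$. Let $M$ be the least even integer with $2^M\ge8K$, and put $\pi=M^{\bar q/2}\delta^{q_0}$. The bound on $K$ gives $\pi\le1$ for small $\varepsilon$.

The sample $\xi$ equals each $j\in\{1,\dots,M\}$ with probability $\pi/M$, and equals $0$ otherwise. With $z=U^\top x/\ell$, define the key of device $k$ by
$$\Theta^{(k)}(x;\xi)=\frac{\delta}{\sqrt M}\sum_{i=1}^P\sum_{j=1}^MS(z_{i-1})\Big(1+\Omega_i(z)\Big(\frac M\pi\mathbf 1\{\xi=j\}-1\Big)\Big)V_{ij}^{(k)}.$$
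If $P=1$, replace $\Omega_1$ by $1$, so that the key does not depend on $x$. Next, put
$$\kappa_i^{(k)}(u)=\frac1M\sum_{j=1}^MS\big(\sqrt M\langle V_{ij}^{(k)},u\rangle/\delta\big),\qquad v(a)=-\delta\int_0^a\Psi\Big(\frac{|s|}{\delta}\Big)\Big(1-\Psi\Big(\frac{|s|}{4A\ell}\Big)\Big)ds,$$
$$h^{(k)}(y,u)=\sum_{i=1}^P\Big(v(\langle U_i,y\rangle)+\delta^2\Lambda\big(\kappa_i^{(k)}(u),\langle U_i,y\rangle/\delta\big)\Big).$$
The functions of device $k$ are
$$g^{(k)}(\tau,x;\xi)=\big(\tau,\tau x,\Theta^{(k)}(x;\xi)\big),\qquad f^{(k)}(\tau,y,u)=\rho(\tau)+\Psi(\tau/A)\,h^{(k)}(y,u).$$

These are the instances for $\mathcal U$. For $\mathcal L$, where $A=1$, substitute $\tau=1$ everywhere and $a=1$ in Instance 1. Delete these constant coordinates and the term $\rho$, so that $w=x$.

**Lemma 7.** *In each instance, all constants in the definition of its class are at most $C$, independently of $d$. Moreover, $\langle\nabla F(w),w\rangle\ge-C$ everywhere, and $\|\nabla F(w)\|\ge c\varepsilon$ whenever $|\langle U_P,x\rangle|<\eta/2$.*

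*Proof.* For Instances 1 and 2, the smoothness, moment and gradient bounds follow from Lemma 6. Here we use $\eta^2P\le A^{-2}$, $\delta^2P\le1$ and the choices of $\pi$.

In Instance 3, the mean key is $\delta\sum_iS(z_{i-1})\bar V_i^{(k)}$, where the vectors $\bar V_i^{(k)}=M^{-1/2}\sum_jV_{ij}^{(k)}$ are orthonormal. Its Jacobian has norm at most $C\delta/\ell\le C$ and Lipschitz constant at most $C\delta/\ell^2\le C$.

The noise of the key is $\delta\sum_i(\chi_i^+-\chi_i^-)\nu_i$, with the single weight replaced by $1$ if $P=1$. The random vectors $\nu_i$ are orthogonal and have a common length, and $\|\nu_i\|_p\le2\sqrt M\pi^{-1/q}$. By Lemma 5, the value noise is at most $2\delta\sqrt M\pi^{-1/q_0}\le2$ in $L^{p_0}$. If $P=1$, there is no Jacobian noise. If $P>1$, then $\ell\ge\delta^{1-q_0/q_1}$, and Lemma 5 bounds the Jacobian noise in $L^{p_1}$ by
$$C(\delta/\ell)\sqrt M\,\pi^{-1/q_1}\le C\delta^{1-q_0/q_1}/\ell\le C.$$

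For the outer function, we have $\|\nabla\kappa_i^{(k)}\|\le C/\delta$ and $\|\nabla^2\kappa_i^{(k)}\|\le C/\delta^2$. Also, $|v'|\le\delta$, $|v''|\le C$, and both $|v(a)|$ and $|av'(a)|$ are at most $4\varepsilon\ell$. Different summands of $h^{(k)}$ use orthogonal coordinates, and $P\delta^2\le P\varepsilon\ell\le1$. Hence $h^{(k)}$, its gradient and its Hessian are bounded by $C$.

In all three instances, $F(\tau,x)=\rho(\tau)+\Psi(\tau/A)G(\tau,x)$, where $G$ equals, respectively,
$$\delta^2H(U^\top x/\eta),\qquad\delta^2H(\tau U^\top x/\delta),\qquad\sum_{i=1}^P\Big(v(\tau\ell z_i)+\delta^2\Lambda\big(S(S(z_{i-1})),\tau\ell z_i/\delta\big)\Big).$$
The bounds above give $|G|+|\tau\partial_\tau G|+|\langle\nabla_xG,x\rangle|\le C$. In particular, $\Delta\le C$.

Suppose that $\tau\in[A,2A]$ and $|\langle U_P,x\rangle|<\eta/2$. In Instances 1 and 2, Lemma 6 gives $\|\nabla_xF\|\ge c\varepsilon$. In Instance 3, take the first $i$ with $|z_i|<1$. All terms of $G$ are nonincreasing in $z_i$, and $|S(S(z_{i-1}))|=1$. If $|\tau\ell z_i|\le\delta$, the $i$-th $\Lambda$ term has slope at most $-c\tau\delta$ along $U_i$. Otherwise $\delta<|\tau\ell z_i|\le2A\ell$, and the $i$-th $v$ term has slope $-\tau\delta$. Since $\tau\delta\ge\varepsilon$, we again get $\|\nabla_xF\|\ge c\varepsilon$. This completes the proof for $\mathcal L$.

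For $\mathcal U$, note that $\Psi(\tau/A)=0$ for $\tau\le A/2$, so $|\partial_\tau F-\rho'(\tau)|\le C/A$. Choose $C_1$ to exceed this constant by one. For $\tau\notin[A,2A]$, the derivative $\partial_\tau F$ then has the sign of $\rho'$ and magnitude at least $1/A=\varepsilon$. It also follows that $\tau\partial_\tau F\ge-C$ everywhere. $\square$

Draw the samples of all steps in advance. Let $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_N$ be sets of hidden vectors whose indices are determined by the samples alone. We call this sequence *valid* if there is $\iota>0$, independent of $d$, with the following property.

Take any point whose blocks in $\mathbb R^d$ have inner products less than $\iota$, in absolute value, with every hidden vector outside $I_{s-1}$. At that point, the sample functions of step $s$ do not change when the hidden vectors outside $I_s$ are replaced by zero. The set of such points is open, so the derivatives do not change either.

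**Lemma 8.** *Each instance has a valid sequence with $\Pr(U_P\notin I_N)\ge3/4$, provided that $N\le cP/(K\pi)$ in Instances 1 and 2, and $N\le cPM/\pi$ in Instance 3.*

*Proof.* In Instances 1 and 2, add the next $U_i$ at each step in which some device draws $|\omega|\le2\pi$. This is valid by Lemma 6. The expected number of additions is at most $CNK\pi$, and Markov's inequality applies.

In Instance 3, divide the steps into consecutive stages. A stage ends as soon as some device has drawn $M/2$ nonzero samples within it. During stage $i$, add $V_{ij}^{(k)}$ when device $k$ draws $\xi=j$. When the stage ends, add $U_i$ and all remaining $V_{ij}^{(k)}$.

To check validity, consider a step of stage $i$ and take $\iota=\delta/(2\sqrt M)$.

- In the key, $\Omega_i=1$ and the terms after the $i$-th vanish. Among the vectors $V_{ij}^{(k)}$, only the one just drawn can occur. No $U_l$ with $l\ge i$ has any effect.
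- In $h^{(k)}$, fewer than $M/2$ of the vectors $V_{ij}^{(k)}$ belong to $I_{s-1}$. Thus $|\kappa_l^{(k)}|\le\frac12$ and $v(\langle U_l,y\rangle)=0$ for all $l\ge i$, and these summands vanish.

Put $n_*=M/(8\mathrm e\pi)$. By a union bound, a given stage lasts at most $n_*$ steps with probability at most
$$K\binom{\lfloor n_*\rfloor}{M/2}\pi^{M/2}\le K\Big(\frac{2\mathrm en_*\pi}{M}\Big)^{M/2}=K2^{-M}\le\frac18.$$
By Markov's inequality, with probability at least $3/4$ fewer than half of the $P$ stages are this short. Together they then take more than $Pn_*/2$ steps. $\square$

It remains to handle arbitrary queries. Let $\varphi(s)=\int_0^s(1-\Psi(a/2))\,da$. For $R\ge1$, define
$$\Pi_R(w)=R\,\varphi(\|w\|/R)\frac{w}{\|w\|},\qquad\vartheta(w)=\int_0^{\|w\|}\Psi(a/R)\,da.$$
The map $\Pi_R$ is the identity on the ball of radius $R$, is 1-Lipschitz, and has norm at most $2R$. Its Jacobian and $\nabla\vartheta$ are $(C/R)$-Lipschitz.

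Replace each pair of sample functions by
$$\tilde g(w)=\big(g(\Pi_R(w)),\vartheta(w)\big),\qquad\tilde f(y,a)=f(\Pi_{R'}(y))+a.$$
Here $R'\ge1$ bounds the mean inner functions on the ball of radius $2R$. It can be chosen independently of $d$ and of the hidden vectors. The new objective is $\tilde F=F\circ\Pi_R+\vartheta$.

**Lemma 9.** *For a sufficiently large $R$, independent of $d$, the class constants of the new instance are at most $C$. Moreover, $\|\nabla\tilde F(w)\|\ge c\varepsilon$ whenever the block $x$ of $\Pi_R(w)$ satisfies $|\langle U_P,x\rangle|<\eta/2$.*

*Proof.* On the ranges of the two maps, $\|\nabla g\|\le CR$ and $\|\nabla f\|\le CR'$. The chain rule therefore keeps the smoothness constants bounded. The noise moments and $\Delta$ do not increase, and the gradient bounds increase by at most one.

Let $\varepsilon_0=c\varepsilon\le1$ be the bound in Lemma 7, and put $s=\|w\|/R$. If $\Psi(s)<2\varepsilon_0/3$, then $s<1$ and
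$$\|\nabla\tilde F(w)\|\ge\|\nabla F(w)\|-\Psi(s)\ge\varepsilon_0/3.$$
Otherwise $s>1/2$, and the radial derivative of $\tilde F$ is
$$\Psi(s)+\frac{\varphi'(s)}{R\varphi(s)}\big\langle\nabla F(\Pi_R(w)),\Pi_R(w)\big\rangle\ge\frac{2\varepsilon_0}{3}-\frac CR.$$
This is at least $\varepsilon_0/3$ for large $R$. $\square$

**Proof of Theorem 2.** Take one of the three instances, modified as in Lemma 9, and suppose that $N$ satisfies the corresponding bound in Lemma 8. We may assume $\iota\le\eta/2$. Choose the hidden vectors as a uniformly random orthonormal family, and let $m$ be their number.

Condition on all samples and on the method's randomness. Consider an auxiliary run in which step $s$ is answered with the hidden vectors outside $I_s$ replaced by zero. In this run, the queries of step $s$ are functions of the vectors in $I_{s-1}$, and the output is a function of those in $I_N$.

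Given the vectors in such a set, every other hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-m$. After $\Pi_R$ or $\Pi_{R'}$ is applied, every query and the output have norm at most $2(R+R')$. By Chebyshev's inequality, any one of the relevant inner products reaches $\iota$ in absolute value with probability at most
$$\frac{4(R+R')^2}{\iota^2(d-m)}.$$
There are $O((N+1)Km)$ such inner products. For large $d$, all of them are therefore smaller than $\iota$ with probability at least $3/4$. On this event, validity and induction on $s$ show that the true run equals the auxiliary run.

Lemmas 8 and 9 now give $\|\nabla\tilde F\|\ge c\varepsilon$ at the output with probability at least $1/2$. Hence some fixed choice of the hidden vectors makes the expected squared gradient norm at least $c\varepsilon^2$.

Replacing $(\tilde f,\tilde g)$ by $(\tilde f(C\,\cdot)/C^3,\ \tilde g/C)$ makes all class constants at most one and divides the objective by $C^3$. Running the construction with a large constant multiple of $\varepsilon$ thus yields a problem of the class on which the method fails. The condition $\pi\le1$ still holds when $\varepsilon$ is small enough.

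A successful method must therefore violate all three bounds of Lemma 8:
$$N\ge c\max\Big\{\frac{\eta^{-q_1}}{K\delta^2},\ \frac{\delta^{-q_2}}{K\delta^2},\ \frac{\delta^{-q_0}}{\varepsilon\ell}\,M^{1-\bar q/2}\Big\}.$$
Eq. (8) and $M=O(\log2K)$ give Eq. (6). $\square$
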